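\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\im}{im}

\begin{document}
\title{\bf Sharp rates for reaching random targets with time-discretized backward-structured stochastic linear systems}
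\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
An exactly controllable backward-structured linear system driven by a scalar Brownian motion can be steered to every square-integrable target, but its time discretizations cannot. This paper determines by how much they miss. We treat the Euler scheme and an exact sampled-data scheme on deterministic grids with $N$ steps and vanishing mesh. The target is smooth and nondegenerate, and the control energy is limited by a fixed budget above the continuous-time minimum. The least $L^2$ error is governed by a Kalman-type index $r$, in which the drift matrix counts twice and the noise-related matrix once. On uniform grids the error has order $N^{-1}$ if $r\le1$ and $N^{-1/2-1/(2r)}$ if $r\ge2$. On the best grids it has order $N^{-1/2-1/(r-1)}$ if $r\ge2$, is root-exponentially small if $r=1$, and is doubly exponentially small if $r=0$. The leading constants for $r\ge2$ and the constant in the exponent for $r=1$ are computed. The Hautus criterion holds if and only if every smooth target can be approached faster than $N^{-1/2}$.

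\medskip
\noindent{\bf Key words.}
Exact controllability, backward-structured stochastic difference equation, Hautus-type criterion, sampled-data control, convergence rate, optimal time grid.

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $\{\cF_t\}$. Consider the backward-structured system
\begin{equation}\label{eq:sde}
dX_t=(AX_t+Bu_t+Cz_t)\,dt+z_t\,dW_t,\qquad X_0=y\in\R^n,
\end{equation}
with constant matrices $A,C\in\R^{n\times n}$, $B\in\R^{n\times m}$ and control $(u,z)$. For a grid $\cT:0=t_0<\dots<t_N=T$, put $h_k=t_{k+1}-t_k$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. The discretized system is
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+h_kB_ku_k+h_kC_kz_k+z_k\Delta W_k,\qquad x_0=y,
\end{equation}
where $u_k,z_k$ are square-integrable and $\cF_{t_k}$-measurable. All results hold for each of the two schemes
\begin{align*}
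\text{(E)}\quad&A_k=I+h_kA,&&B_k=B,&&C_k=C;\\
\text{(S)}\quad&A_k=e^{h_kA},&&B_k=\int_0^1e^{th_kA}B\,dt,&&C_k=\int_0^1e^{th_kA}Ce^{-th_kA}\,dt.
\end{align*}
Scheme (E) is the Euler--Maruyama scheme. Scheme (S) involves no approximation: $x_k=X_{t_k}$ when $u_t=u_k$ and $z_t=e^{(t-t_{k+1})A}z_k$ on $[t_k,t_{k+1})$.

\citet{peng} proved that \eqref{eq:sde} can be steered from every $y$ to every $\xi\in L^2(\cF_T)$ exactly when a Kalman-type rank condition holds. Observability and norm-optimal control were studied by \citet{wyyy}, and \citet{sun} obtained a Hautus-type criterion. In discrete time, Gramian and rank conditions were given by \citet{xu}. \citet{zuo} refined them to each horizon and proved the discrete Hautus criterion. That paper also points out that a target as simple as the square of the last noise variable is unreachable. It therefore restricts the targets to those for which the uncontrolled backward equation is solvable, and it mentions the Euler scheme as a source of examples.

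This suggests a question that seems not to have been considered: {\it how close can \eqref{eq:sys} come to a given target of \eqref{eq:sde}, if the control energy must stay bounded as the grid is refined?}

For $B=0$ the question belongs to discrete hedging. There the error has order $N^{-1/2}$ for regular payoffs \citep{zhang,gobet}. Graded grids restore this order for many irregular payoffs \citep{geiss} but, trivial cases aside, do not improve on it \citep{geiss2}. A drift control changes the problem, because the error made in one step can be repaired in later steps. That a drift can absorb a martingale is known in continuous time \citep{lyz,bank}. The difficulty here is that the repair is most expensive near $T$, where the controllability Gramian degenerates at different speeds in different directions.

Let $\eps$ be the least value of $(\E|x_N-\xi|^2)^{1/2}$ under the constraint $\sum_kh_k\E|u_k|^2\le M$. Give $A$ weight two and $C$ weight one, and let $r$ be the least weight for which the words in $A$ and $C$, applied to $\im B$, span $\R^n$. Our contributions are the following.

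\begin{enumerate}[(i)]
\item On every sufficiently fine grid we give an exact formula for $\eps$ and describe all reachable targets; see Proposition \ref{prop:formula} and Corollary \ref{cor:reach}.

\item Let $r<\infty$, let $M$ exceed the least energy needed in continuous time, and let $\xi$ be smooth and nondegenerate in the sense of Assumption \ref{ass:smooth} and Definition \ref{def:nondeg}. Among deterministic grids with $N$ steps and vanishing mesh, $\eps$ behaves as follows.
\[
\begin{array}{c|c|c}
&\text{uniform grids}&\text{best grids}\\\hline
r=0&N^{-1}&e^{-a_N}\text{ is attainable if and only if }a_N=o(2^N)\\
r=1&N^{-1}&\exp\big(-(c+o(1))\sqrt N\big)\\
r\ge2&N^{-\frac12-\frac1{2r}}&N^{-\frac12-\frac1{r-1}}
\end{array}
\]
The constant $c$ and both leading constants in the last row are explicit; see Theorems \ref{thm:uniform} and \ref{thm:r2}--\ref{thm:r0}. The index $r$ is not determined by the dimensions of the reachable subspaces in \citet{zuo}; see Example \ref{ex}.

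\item If $r=\infty$, some smooth targets cannot be approached faster than $N^{-1/2}$, whatever the energy. Thus the Hautus criterion is exactly the condition for beating the hedging rate for all smooth targets; see Corollary \ref{cor:hautus}.
\end{enumerate}

Several tools are borrowed. The regression of the target is that of variance-optimal hedging \citep{schweizer}. Penalizing the terminal constraint and inverting the Riccati equation follows \citet{lim}, and tying the penalty to the mesh is customary in the penalized Hilbert uniqueness method \citep{boyer}. The rescaling of the Gramian adapts \citet{seidman}. Optimizing a grid by the Cauchy--Schwarz inequality is standard in the hedging literature cited above.

Section \ref{sec:pre} contains the definitions and a consistency estimate. Section \ref{sec:pen} solves the penalized problem and estimates its terms. Uniform grids are treated in Section \ref{sec:uni} and optimal grids in Section \ref{sec:opt}. Section \ref{sec:con} lists what remains open.

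We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\zeta\|=(\E|\zeta|^2)^{1/2}$, and $\E_t=\E(\cdot\,|\,\cF_t)$. Symmetric matrices are ordered by positive semidefiniteness. The mesh is $|\cT|=\max_kh_k$, and $s_k=T-t_k$ is the remaining time. The letter $c$ denotes positive constants, which may change from line to line but do not depend on the grid, on $k$, or on the penalty parameter $\kappa$.

\section{Preliminaries}\label{sec:pre}

\begin{definition}
Put $U_j=\{0\}$ for $j<0$, $U_0=\im B$, and
\[
U_j=U_{j-1}+CU_{j-1}+AU_{j-2},\qquad j\ge1.
\]
The {\it weighted index} is $r=\inf\{j:U_j=\R^n\}\in\{0,1,\dots,\infty\}$. We write $U_\infty=\bigcup_jU_j$, and $\Pi_j$ for the orthogonal projection onto $U_j\cap U_{j-1}^\perp$, which may be zero.
\end{definition}

Let $d\Phi_t=-\Phi_t(A\,dt+C\,dW_t)$, $\Phi_0=I$, and $G(s)=\E\int_0^s\Phi_tBB^\top\Phi_t^\top dt$. By It\^o's formula,
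\begin{equation}\label{eq:ode}
G'=\cL G+BB^\top,\quad G(0)=0,\qquad\text{where }\cL P=-AP-PA^\top+CPC^\top.
\end{equation}
We quote the following from \citet{peng} and \citet[Proposition 3.3 and Theorem 3.12]{sun}.

\begin{lemma}\label{lem:known}
Exact controllability of \eqref{eq:sde} is equivalent to each of these conditions.
\begin{enumerate}[(i)]
\item $U_\infty=\R^n$, that is, $r<\infty$.
\item $G(s)>0$ for every $s>0$.
\item (Hautus criterion) There are no $\lambda\in\R$ and $0\ne P\ge0$ with $-PA-A^\top P+C^\top PC=\lambda P$ and $B^\top P=0$.
\end{enumerate}
\end{lemma}

For a given $u$, the backward equation \eqref{eq:sde} with $X_T=\xi$ has the initial value $\E(\Phi_T\xi)-\E\int_0^T\Phi_tBu_t\,dt$. Hence, if $r<\infty$, the least energy $\E\int_0^T|u_t|^2dt$ that steers $y$ to $\xi$ is
\[
M_*=\big(y-\E(\Phi_T\xi)\big)^\top G(T)^{-1}\big(y-\E(\Phi_T\xi)\big).
\]

Fix $h_0>0$ so small that $h_k\le h_0$ implies $\det A_k\ge1/2$ and, if $r=0$, also $B_kB_k^\top\ge\frac12BB^\top$. All grids below have $|\cT|\le h_0$.

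\begin{definition}
The energy of a control is $\cE(u)=\sum_kh_k\|u_k\|^2$. For $M>0$, the {\it terminal error} is
\[
\eps(\cT)=\inf\{\|x_N-\xi\|:\ \cE(u)\le M\}.
\]
A sequence of grids $\cT_N$ is {\it admissible} if $\cT_N$ has $N$ steps and $|\cT_N|\to0$.
\end{definition}

\begin{remark}
No separate constraint on $z$ is needed. Equation \eqref{eq:sys} gives
\[
\|x_{k+1}\|^2\ge(1-ch_k)\|x_k\|^2+\tfrac12h_k\|z_k\|^2-ch_k\|u_k\|^2.
\]
So $\sum_kh_k\|z_k\|^2\le c(\|x_N\|^2+\cE(u))$ on fine grids, by Gronwall's inequality.

On a uniform grid, \eqref{eq:sys} is the system of \citet{zuo} with $w_k=\Delta W_k/\sqrt{h_k}$, after rescaling the controls. If $\xi$ is a function of the increments $\Delta W_k$, conditioning on them shows that controls adapted to the $w_k$ give the same error.
\end{remark}

Below, $D$ is the Malliavin derivative; see \citet{nualart} for its properties and for the Clark--Ocone formula.

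\begin{assumption}\label{ass:smooth}
The target $\xi$ belongs to $\mathbb D^{2,2}$. For $s<t$ we have $\|D_t\xi-D_s\xi\|\le c(t-s)$ and $\|D_sD_t\xi\|\le c$. There is $\Gamma\in L^2(\cF_T)$ such that $\|D_sD_t\xi-\Gamma\|\to0$ as $s\uparrow T$, uniformly in $t\in(s,T]$.
\end{assumption}

For instance, $\xi=g(W_T)$ qualifies if $g\in C^2$ and $g''$ has polynomial growth, and then $\Gamma=g''(W_T)$. So does $\xi=g(W_T,\int_0^T\varphi(W_t)dt)$ if $g,\varphi\in C^2$ have bounded first and second derivatives. Set
\[
H=\tfrac12\E(\Gamma\Gamma^\top).
\]

\begin{definition}\label{def:nondeg}
Let $r<\infty$. The target is {\it nondegenerate} if $\mathbb P(\Gamma\notin U_{r-1})>0$, or equivalently $\tr(\Pi_rH)>0$.
\end{definition}

Since $U_{r-1}\ne\R^n$, the target $W_T^2e$ is nondegenerate for all $e$ outside a proper subspace.

Put $L_k=A_k^{-1}(I-C_k\Delta W_k)$, $\Psi_k=L_kL_{k+1}\cdots L_{N-1}$ and $\Psi_N=I$. Consider the recursion
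\begin{equation}\label{eq:rec}
P_k=A_k^{-1}\big(P_{k+1}+h_kC_kP_{k+1}C_k^\top+h_kB_kB_k^\top\big)A_k^{-\top}.
\end{equation}
Let $G_k$ be its solution with $G_N=0$, and $\Sigma_k$ its solution with $\Sigma_N=\kappa I$, where $\kappa>0$. The linear part of \eqref{eq:rec} is $\cL_kP=\E(L_kPL_k^\top)$, so
\begin{equation}\label{eq:split}
\Sigma_k=G_k+\kappa\,\E(\Psi_k\Psi_k^\top).
\end{equation}

\begin{lemma}\label{lem:cons}
Suppose that $\det A_k\ge1/2$ for all $k$. The following hold with a constant $c$ that depends only on $n$ and on upper bounds for $|A|,|B|,|C|,T$.
\begin{enumerate}[(i)]
\item Every solution of \eqref{eq:rec} satisfies, for $k<N$,
\[
|P_k-e^{s_k\cL}P_N-G(s_k)|\le c(1+|P_N|)\max_{i\ge k}h_i.
\]
\item $e^{-cs_k}I\le\E(\Psi_k\Psi_k^\top)\le e^{cs_k}I$ and $\|\Psi_k-I\|^2\le cs_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both schemes $A_k=I+h_kA+O(h_k^2)$, $B_k=B+O(h_k)$ and $C_k=C+O(h_k)$. By Cramer's rule $A_k^{-1}$ is bounded. Hence $A_k^{-1}=I-h_kA+O(h_k^2)$ and $\cL_k=\mathrm{Id}+h_k\cL+O(h_k^2)$.

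(i) By \eqref{eq:ode}, the matrices $e^{s_k\cL}P_N+G(s_k)$ satisfy \eqref{eq:rec} up to an error $O(h_k^2(1+|P_N|))$. The discrete Gronwall inequality gives the claim.

(ii) The map $\cL_k$ preserves order, and $e^{-ch_k}I\le A_k^{-1}A_k^{-\top}\le\cL_kI\le e^{ch_k}I$. This proves the first assertion. Moreover $\E\Psi_k=A_k^{-1}\cdots A_{N-1}^{-1}=I+O(s_k)$, so
\[
\|\Psi_k-I\|^2=\tr\E(\Psi_k\Psi_k^\top)-2\tr\E\Psi_k+n=O(s_k).\qedhere
\]
\end{proof}

\section{Reachable targets and the penalized problem}\label{sec:pen}

In this section we express the terminal error through the residuals of a backward regression of the target, and then estimate the cost of each residual.

Let $\xi\in L^2(\cF_T)$. Starting from $Y_N=\xi$, define
\[
Z_k=h_k^{-1}\E_{t_k}(Y_{k+1}\Delta W_k),\qquad
\delta_k=Y_{k+1}-\E_{t_k}Y_{k+1}-Z_k\Delta W_k,\qquad
Y_k=\E_{t_k}(L_kY_{k+1}).
\]
Then $Y_k=\E_{t_k}(\Psi_k\xi)$, $\E_{t_k}\delta_k=\E_{t_k}(\delta_k\Delta W_k)=0$, and
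\begin{equation}\label{eq:Y}
Y_{k+1}=A_kY_k+h_kC_kZ_k+Z_k\Delta W_k+\delta_k.
\end{equation}

\begin{proposition}\label{prop:formula}
For $\kappa>0$, let $J(\kappa)=\inf_{u,z}\{\cE(u)+\kappa^{-1}\|x_N-\xi\|^2\}$. The infimum is attained, and $J(\kappa)=J_0+S$, where
\begin{equation}\label{eq:J}
J_0=(y-Y_0)^\top\Sigma_0^{-1}(y-Y_0),\qquad S=\sum_{k=0}^{N-1}\E\big(\delta_k^\top\Sigma_{k+1}^{-1}\delta_k\big).
\end{equation}
The function $\kappa\mapsto\kappa J(\kappa)$ is concave, and
\begin{equation}\label{eq:dual}
\eps(\cT)^2=\sup_{\kappa>0}\kappa\,(J(\kappa)-M)\ \ge\ \|\delta_{N-1}\|^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:easy}
J(\kappa)\le M\quad\Longrightarrow\quad\eps(\cT)^2\le\kappa M.
\end{equation}
\end{proposition}

\begin{proof}
Put $e_k=x_k-Y_k$, $v_k=z_k-Z_k$ and $\alpha_k=A_ke_k+h_kB_ku_k+h_kC_kv_k$. By \eqref{eq:Y},
\[
e_{k+1}=\alpha_k+v_k\Delta W_k-\delta_k.
\]
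These three terms are orthogonal for every deterministic inner product. Writing $|v|_k^2=v^\top\Sigma_k^{-1}v$, we get
\[
\E|e_{k+1}|_{k+1}^2+h_k\|u_k\|^2=\E\big(|\alpha_k|_{k+1}^2+h_k|v_k|_{k+1}^2+h_k|u_k|^2\big)+\E|\delta_k|_{k+1}^2.
\]
We minimize the bracket subject to $\alpha_k-h_kC_kv_k-h_kB_ku_k=A_ke_k$. This is a least-norm problem whose normal matrix is $A_k\Sigma_kA_k^\top$, by \eqref{eq:rec}. The minimum is therefore $|e_k|_k^2$, attained at
\begin{equation}\label{eq:fb}
u_k=-B_k^\top\lambda_k,\quad v_k=-\Sigma_{k+1}C_k^\top\lambda_k,\quad\alpha_k=\Sigma_{k+1}\lambda_k,\qquad\text{where }\Sigma_kA_k^\top\lambda_k=e_k.
\end{equation}
Summing over $k$ gives \eqref{eq:J}.

The function $\kappa J(\kappa)$ is an infimum of affine functions, hence concave. The problem defining $\eps^2$ is convex, and $u=0$ satisfies its constraint strictly. Lagrange duality \citep[Section 8.6]{luenberger} gives the equality in \eqref{eq:dual}. The multiplier $\kappa=0$ may be omitted because $\kappa J(\kappa)\to\inf\|x_N-\xi\|^2$ as $\kappa\downarrow0$. The inequality follows from $\kappa J(\kappa)\ge\|\delta_{N-1}\|^2$ by letting $\kappa\downarrow0$. Finally, if $J(\kappa)\le M$, the minimizer has $\cE(u)\le M$ and $\|x_N-\xi\|^2\le\kappa M$.
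\end{proof}

\begin{corollary}\label{cor:reach}
Some control gives $x_N=\xi$ if and only if $y-Y_0\in\im G_0$ and $\delta_k\in\im G_{k+1}$ almost surely for every $k$.
\end{corollary}

\begin{proof}
If $\xi$ is reachable, $J(\kappa)$ stays bounded as $\kappa\downarrow0$. Since $\Sigma_k\le G_k+c\kappa I$, the stated conditions follow from \eqref{eq:J}. Conversely, use \eqref{eq:fb} with $G$ in place of $\Sigma$. If $e_k\in\im G_k$, then $\lambda_k$ can be chosen linearly in $e_k$, and $\alpha_k,v_k,\delta_k$ all lie in $\im G_{k+1}$. Thus $e_{k+1}\in\im G_{k+1}$, and by induction $e_N=0$.
\end{proof}

By \eqref{eq:Y}, the terminal set of \citet{zuo} corresponds to the special case in which all the $\delta_k$ vanish. We next estimate the residuals of a smooth target.

\begin{lemma}\label{lem:res}
Let Assumption \ref{ass:smooth} hold.
\begin{enumerate}[(i)]
\item $\E(\delta_k\delta_k^\top)=h_k^2H_k$ with $|H_k-H|\le\omega(s_k)$. Here $\omega$ is bounded, does not depend on the grid, and satisfies $\omega(0+)=0$.
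\item If $r<\infty$, then $J_0\to M_*$ as $|\cT|\to0$ and $\kappa\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\cU\zeta=\E_{t_{k+1}}(\Psi_{k+1}\zeta)$, so that $Y_{k+1}=\cU\xi$. The matrix $\Psi_{k+1}$ is independent of $\cF_{t_{k+1}}$. The conditional Cauchy--Schwarz inequality and Lemma \ref{lem:cons} (ii) therefore give
\begin{equation}\label{eq:U}
\|\cU\zeta-\E_{t_{k+1}}\zeta\|\le cs_k^{1/2}\|\zeta\|.
\end{equation}
Also $D_t\cU\zeta=\cU D_t\zeta$ for $t<t_{k+1}$ and $\zeta\in\mathbb D^{1,2}$. This is clear when $\zeta$ is a product of smooth functionals of the increments before and after $t_{k+1}$, and it extends by density and the closedness of $D$.

Put $\eta_t=\E_{t_k}(\cU D_t\xi)$. Two applications of the Clark--Ocone formula yield
\[
Y_{k+1}=\E_{t_k}Y_{k+1}+\int_{t_k}^{t_{k+1}}\eta_t\,dW_t+\int_{t_k}^{t_{k+1}}\!\!\int_{t_k}^t\E_s(\cU D_sD_t\xi)\,dW_s\,dW_t.
\]
Hence $Z_k$ is the average of $\eta$ over $[t_k,t_{k+1}]$, and $\|\eta_t-Z_k\|\le ch_k$. The single integral thus contributes $O(h_k^{3/2})$ to $\delta_k$ in $L^2$. For the double integral, \eqref{eq:U} gives
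\[
\|\E_s(\cU D_sD_t\xi)-\E_{t_k}\Gamma\|\le cs_k^{1/2}+\|D_sD_t\xi-\Gamma\|+\|\Gamma-\E_{t_k}\Gamma\|.
\]
The right side is bounded, and it tends to zero uniformly as $s_k\to0$. Consequently
\[
h_k^{-1}\big\|\delta_k-\tfrac12\big((\Delta W_k)^2-h_k\big)\E_{t_k}\Gamma\big\|
\]
is bounded and tends to zero with $s_k$, uniformly in the grid. Since $\E((\Delta W_k)^2-h_k)^2=2h_k^2$, assertion (i) follows.

(ii) Lemma \ref{lem:cons} (i) gives $\Sigma_0\to G(T)$. It remains to show $Y_0=\E(\Psi_0\xi)\to\E(\Phi_T\xi)$. As $\Psi_0$ is bounded in $L^2$, it suffices to test against the total family $\zeta=\exp(\int_0^T\varphi\,dW-\frac12\int_0^T\varphi^2dt)$ with $\varphi$ continuous and deterministic. We have
\[
\E(\Psi_0\zeta)=\prod_{k=0}^{N-1}A_k^{-1}\Big(I-C_k\int_{t_k}^{t_{k+1}}\varphi\,dt\Big).
\]
This converges to $P(T)$, where $P'=-P(A+\varphi C)$ and $P(0)=I$. By It\^o's formula, $P(T)=\E(\Phi_T\zeta)$.
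\end{proof}

The next lemma describes $\Sigma_k$ near the terminal time. Its second part must hold on arbitrary grids, because it will be used for the lower bounds.

\begin{lemma}\label{lem:gram}
Let $r<\infty$.
\begin{enumerate}[(i)]
\item The limit $K=\lim_{s\downarrow0}s^{r+1}G(s)^{-1}$ exists, $K\ge0$, and $\ker K=U_{r-1}$.
\item $\Sigma_k\ge c^{-1}\kappa I$ and $\Sigma_k^{-1}\ge c^{-1}(s_k^{r+1}+\kappa)^{-1}\Pi_r$.
\item There is $\rho_0\in(0,1)$ such that $\max_{i\ge k}h_i\le\rho_0s_k$ implies $G_k\ge c^{-1}s_k^{r+1}I$. If $r=0$, this bound holds without the condition on the steps.
\item Put $\beta=\kappa/s_k^{r+1}$. As $s_k\to0$ and $\max_{i\ge k}h_i/s_k\to0$,
\[
s_k^{r+1}\Sigma_k^{-1}-K(I+\beta K)^{-1}\to0,
\]
uniformly for $\beta$ in bounded sets.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<s\le T$, put
\[
Q_s=\sum_{j=0}^rs^{(j+1)/2}\Pi_j,\qquad A^{(s)}=sQ_s^{-1}AQ_s,\qquad C^{(s)}=s^{1/2}Q_s^{-1}CQ_s.
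\]
Note that $s^{1/2}Q_s^{-1}B=B$. The block $\Pi_iA^{(s)}\Pi_j=s^{(2+j-i)/2}\Pi_iA\Pi_j$ vanishes for $i>j+2$, and the block $\Pi_iC^{(s)}\Pi_j=s^{(1+j-i)/2}\Pi_iC\Pi_j$ vanishes for $i>j+1$. So both families extend continuously to $s=0$, with
\[
A^{(0)}=\sum_j\Pi_{j+2}A\Pi_j,\qquad C^{(0)}=\sum_j\Pi_{j+1}C\Pi_j.
\]
For $j\ge1$, the definition of $U_j$ gives $\im\Pi_j=C^{(0)}\im\Pi_{j-1}+A^{(0)}\im\Pi_{j-2}$. Also $\im\Pi_0=\im B$. Thus $(A^{(0)},B,C^{(0)})$ satisfies Lemma \ref{lem:known} (i).

Let $G^{(s)}$ be the Gramian of $(A^{(s)},B,C^{(s)})$ at time one, and $\cL^{(s)}$ the associated operator. By \eqref{eq:ode}, $G^{(s)}=Q_s^{-1}G(s)Q_s^{-1}$ for $s>0$. The matrix $G^{(s)}$ is continuous and positive definite on $[0,T]$, so $c^{-1}I\le G^{(s)}\le cI$. Since $s^{(r+1)/2}Q_s^{-1}\to\Pi_r$, part (i) holds with
\[
K=\Pi_r(G^{(0)})^{-1}\Pi_r.
\]

Now fix $k<N$, and put $s=s_k$ and $\rho=\max_{i\ge k}h_i/s\le1$. In both schemes, the matrices $Q_s^{-1}\Sigma_iQ_s^{-1}$, $i\ge k$, solve \eqref{eq:rec} for the triple $(A^{(s)},B,C^{(s)})$ with steps $h_i/s$. These steps sum to one, and the rescaling does not change $\det A_i$. Lemma \ref{lem:cons} (i) gives
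\begin{equation}\label{eq:scaled}
\big|Q_s^{-1}\Sigma_kQ_s^{-1}-G^{(s)}-e^{\cL^{(s)}}(\kappa Q_s^{-2})\big|\le c\,(1+\kappa s^{-r-1})\,\rho.
\end{equation}
The same holds for $G_k$, with $\kappa=0$. Hence $G_k\le cQ_s^2$ always, and $G_k\ge c^{-1}Q_s^2\ge c^{-1}s^{r+1}I$ when $\rho$ is small. This proves the first part of (iii). By \eqref{eq:split} and Lemma \ref{lem:cons} (ii),
\[
c^{-1}\kappa I\le\Sigma_k\le c(Q_s^2+\kappa I),
\]
which proves (ii); the case $k=N$ is trivial. If $r=0$, then $G_{k+1}\ge\gamma I$ with $\gamma\ge0$ implies $G_k\ge e^{-ch_k}(\gamma+c^{-1}h_k)I$. Iterating completes (iii).

For (iv), note that $\kappa Q_s^{-2}=\beta\Pi_r+O(\beta s)$. Also $\cL^{(0)}\Pi_r=0$, because $A^{(0)}\Pi_r=C^{(0)}\Pi_r=0$. So \eqref{eq:scaled} gives $Q_s^{-1}\Sigma_kQ_s^{-1}=G^{(0)}+\beta\Pi_r+o(1)$, and therefore
\[
s^{r+1}\Sigma_k^{-1}=\Pi_r(G^{(0)}+\beta\Pi_r)^{-1}\Pi_r+o(1).
\]
The main term equals $K(I+\beta K)^{-1}$, since $(G^{(0)}+\beta\Pi_r)(G^{(0)})^{-1}\Pi_r=\Pi_r(I+\beta K)$.
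\end{proof}

Let $r<\infty$ and let Assumption \ref{ass:smooth} hold. For $\beta,\tau>0$, define
\begin{equation}\label{eq:f}
f_\beta(\tau)=\tr\big[HK(\tau^{r+1}I+\beta K)^{-1}\big]=\sum_i\frac{g_i\nu_i}{\tau^{r+1}+\beta\nu_i},\qquad f=f_1.
\end{equation}
Here the $\nu_i$ are the positive eigenvalues of $K$, and the $g_i\ge0$ are the corresponding diagonal entries of $H$ in an orthonormal eigenbasis. Thus $\sum_ig_i=\tr(\Pi_rH)$ and
\begin{equation}\label{eq:fscale}
\beta f_\beta(\tau)=f(\beta^{-1/(r+1)}\tau).
\end{equation}
For a nondegenerate target, $f(\tau)$ lies between two positive multiples of $(1+\tau)^{-r-1}$.

Given a time scale $\sigma>0$, put
\[
\theta_k=\frac{h_k}{s_{k+1}+\sigma},\qquad q_k=\tr(H_k\Sigma_{k+1}^{-1}).
\]
Define step functions by $h(\tau)=h_k$ and $q(\tau)=\sigma^{r+1}q_k$ for $s_{k+1}<\sigma\tau\le s_k$, and by zero for $\sigma\tau>T$. Then
\begin{equation}\label{eq:S}
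S=\sum_kh_k^2q_k=\sigma^{-r}\int_0^\infty h(\tau)q(\tau)\,d\tau.
\end{equation}

\begin{lemma}\label{lem:q}
Let $r<\infty$ and let Assumption \ref{ass:smooth} hold.
\begin{enumerate}[(i)]
\item If $\xi$ is nondegenerate, there is $s_*\in(0,T)$ such that $q_k\ge c^{-1}(s_{k+1}^{r+1}+\kappa)^{-1}$ whenever $s_k\le s_*$.
\item Let $\kappa=\beta\sigma^{r+1}$ and $\max_k\theta_k\le\rho_0/2$. Then $q_k\le c_\beta(s_k+\sigma)^{-r-1}$, and hence $q(\tau)\le c_\beta(1+\tau)^{-r-1}$. The constant $c_\beta$ does not depend on $\sigma$.
\item Let $\kappa=\beta\sigma^{r+1}$ with $\beta$ fixed. If $\sigma\to0$ and $\max_k\theta_k\to0$, then $q(\tau)\to f_\beta(\tau)$ for every $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use Lemma \ref{lem:gram} (ii), and choose $s_*$ by Lemma \ref{lem:res} (i) so that $\tr(\Pi_rH_k)\ge\frac12\tr(\Pi_rH)$.

(ii) If $s_{k+1}\ge\sigma$, then $h_i\le\rho_0s_{k+1}$ for all $i>k$, and Lemma \ref{lem:gram} (iii) applies at the node $k+1$. Otherwise we use $\Sigma_{k+1}\ge c^{-1}\beta\sigma^{r+1}I$. In both cases $\Sigma_{k+1}\ge c_\beta^{-1}(s_{k+1}+\sigma)^{r+1}I$. It remains to note that $H_k$ is bounded and $s_k+\sigma\le2(s_{k+1}+\sigma)$.

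(iii) Choose $k$ with $s_{k+1}<\sigma\tau\le s_k$. Then $s_k\to0$, $s_{k+1}/\sigma\to\tau$ and $\max_{i>k}h_i/s_{k+1}\to0$. Apply Lemmas \ref{lem:res} (i) and \ref{lem:gram} (iv).
\end{proof}

\section{Uniform grids}\label{sec:uni}

In this section we determine the error on uniform grids and relate it to the Hautus criterion. The supremum in \eqref{eq:dual} is handled by the following elementary fact.

\begin{lemma}\label{lem:concave}
Let concave functions $\phi_N$ on $(0,\infty)$ converge pointwise to a finite function $\phi$ with a unique maximizer $\beta_0$. Then $\sup\phi_N\to\phi(\beta_0)$.
\end{lemma}

\begin{proof}
For large $N$, $\phi_N(\beta_0)$ exceeds both $\phi_N(\beta_0/2)$ and $\phi_N(2\beta_0)$. So the supremum is attained on $[\beta_0/2,2\beta_0]$, where the convergence of concave functions is uniform.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $r<\infty$, let Assumption \ref{ass:smooth} hold, and suppose that $\mu:=M-M_*>0$. Let $\eps$ be the terminal error on the uniform grid with step $h=T/N$. As $N\to\infty$, the following hold.
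\begin{enumerate}[(i)]
\item $\eps=O(h)$ if $r=0$, and $\eps=O(h^{\frac12+\frac1{2r}})$ if $r\ge1$.
\item $\liminf\eps/h\ge(\tr H)^{1/2}$. In particular, $\eps$ has exact order $h$ if $r\le1$ and $H\ne0$.
\item If $r\ge2$ and $\xi$ is nondegenerate, then
\[
\frac{\eps^2}{h^{1+1/r}}\to r\mu\Big(\frac{\Lambda}{(r+1)\mu}\Big)^{1+1/r},\qquad
\Lambda=\frac{\pi/(r+1)}{\sin(\pi/(r+1))}\,\tr\big(HK^{1/(r+1)}\big)>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $b$ be a large constant. If $r\ge1$, take $\sigma=bh^{1/r}$ and $\kappa=\sigma^{r+1}$. Then $\theta_k\le1/b$ for $h\le1$, so \eqref{eq:S} and Lemma \ref{lem:q} (ii) give $S\le cb^{-r}$. If $r=0$, take $\kappa=bh^2$. Lemma \ref{lem:gram} (ii) and (iii) give
\[
S\le ch^2\sum_{j=0}^{N-1}(jh+bh^2)^{-1}\le c/b+ch(1+\log N).
\]
In both cases we can fix $b$ so that $\limsup S<\mu$. By Lemma \ref{lem:res} (ii), $J(\kappa)\le M$ for large $N$, and \eqref{eq:easy} applies.

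(ii) This follows from \eqref{eq:dual} and Lemma \ref{lem:res} (i).

(iii) Take $\sigma=h^{1/r}$, and put
\begin{equation}\label{eq:phi}
\phi_N(\beta)=\beta\big(J(\beta\sigma^{r+1})-M\big).
\end{equation}
Then $\phi_N$ is concave and $\eps^2=\sigma^{r+1}\sup\phi_N$. Since $r\ge2$, we have $\theta_k\le h/\sigma\to0$. By \eqref{eq:S}, Lemma \ref{lem:q}, dominated convergence and \eqref{eq:fscale},
\[
S\to\int_0^\infty f_\beta\,d\tau=\beta^{-r/(r+1)}\int_0^\infty f\,d\tau.
\]
The last integral equals $\Lambda$, by \eqref{eq:f} and the identity
\[
\int_0^\infty\frac{dt}{1+t^{r+1}}=\frac{\pi/(r+1)}{\sin(\pi/(r+1))}.
\]
Hence $\phi_N(\beta)\to\Lambda\beta^{1/(r+1)}-\mu\beta$. This limit has the unique maximizer $\beta_0=(\Lambda/((r+1)\mu))^{1+1/r}$ and the maximum $r\mu\beta_0$. Apply Lemma \ref{lem:concave}.
\end{proof}

Without controllability, neither the choice of the grid nor additional energy helps.

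\begin{theorem}\label{thm:barrier}
Let Assumption \ref{ass:smooth} hold, and suppose that $\mathbb P(\Gamma\notin U_\infty)>0$. Then $\|x_N-\xi\|^2\ge c^{-1}/N$ for every sufficiently fine grid with $N$ steps, every initial state and every control.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $U_\infty^\perp$. The space $U_\infty$ contains $\im B_k$ and is invariant under $A_k^{-1}$ and $C_k$. So $\im G_k\subset U_\infty$. By \eqref{eq:split} and Lemma \ref{lem:cons}, $\Sigma_k\le c(I-\Pi)+c\kappa I$, whence $\kappa\Sigma_k^{-1}\ge c^{-1}\Pi$. Proposition \ref{prop:formula} now gives
\[
\kappa\cE(u)+\|x_N-\xi\|^2\ge c^{-1}\sum_kh_k^2\tr(\Pi H_k).
\]
Let $\kappa\downarrow0$. Since $\tr(\Pi H)>0$, there is $\bar s\in(0,T)$ such that $\tr(\Pi H_k)\ge c^{-1}$ whenever $s_k\le\bar s$. On a fine grid these steps have total length at least $\bar s/2$. By the Cauchy--Schwarz inequality, their squares sum to at least $\bar s^2/(4N)$.
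\end{proof}

\begin{corollary}\label{cor:hautus}
The following are equivalent.
\begin{enumerate}[(i)]
\item The Hautus criterion of Lemma \ref{lem:known} holds.
\item For every $y$ and every $\xi$ satisfying Assumption \ref{ass:smooth}, controls of bounded energy on uniform grids achieve $\|x_N-\xi\|=o(N^{-1/2})$.
\item For every $\xi$ satisfying Assumption \ref{ass:smooth}, some admissible grids, initial states and controls achieve $\|x_N-\xi\|=o(N^{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:uniform} (i) shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, choose $e\notin U_\infty$ and apply Theorem \ref{thm:barrier} to $\xi=W_T^2e$. This contradicts (iii).
\end{proof}

\section{Optimal grids}\label{sec:opt}

We now optimize over the grid as well. Throughout this section, $r<\infty$, the target satisfies Assumption \ref{ass:smooth} and is nondegenerate, and $\mu=M-M_*>0$. The answer depends on $\int_0^\infty\sqrt f\,d\tau$, which converges for $r\ge2$, diverges logarithmically for $r=1$, and diverges like a power for $r=0$.

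\begin{theorem}\label{thm:r2}
Let $r\ge2$ and $\Lambda_*=(\int_0^\infty\sqrt f\,d\tau)^2$. Every admissible sequence of grids satisfies
\[
\liminf_{N\to\infty}N^{\frac{r+1}{r-1}}\,\eps(\cT_N)^2\ \ge\ \frac{(r-1)\mu}2\Big(\frac{2\Lambda_*}{(r+1)\mu}\Big)^{\frac{r+1}{r-1}}.
\]
For some admissible sequence, the limit exists and equality holds.
\end{theorem}

\begin{proof}
Put $\gamma=(r+1)\mu/(2\Lambda_*)$, and define $\sigma$ by $N^{-1}\sigma^{1-r}=\gamma$. We must show that $\liminf\eps^2/\sigma^{r+1}\ge(r-1)\mu/2$, and that this bound is attained.

{\it Lower bound.} Take $\kappa=\sigma^{r+1}$. By \eqref{eq:dual} and Lemma \ref{lem:res} (ii), it suffices to prove that
\[
\liminf S\ge\gamma\Lambda_*=(r+1)\mu/2.
\]
Passing to a subsequence, we may assume that $S$ is bounded. Lemma \ref{lem:q} (i) then gives $\theta_k\le c(s_{k+1}+\sigma)^{(r-1)/2}$ whenever $s_k\le s_*$.

Fix $\eta\in(0,s_*/2)$ and let $N$ be large. If $s_{k+1}\le\eta$, then $\theta_k\le c(\eta+\sigma)^{(r-1)/2}$. Otherwise $\theta_k\le|\cT_N|/\eta$. As $\eta$ is arbitrary, $\max_k\theta_k\to0$. By the Cauchy--Schwarz inequality,
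\[
S\ge\frac1N\Big(\sum_kh_k\sqrt{q_k}\Big)^2=\gamma\Big(\int_0^\infty\sqrt{q(\tau)}\,d\tau\Big)^2.
\]
Lemma \ref{lem:q} (iii) and Fatou's lemma give the claim.

{\it Attainment.} Put $F(\tau)=\int_0^\tau\sqrt{f(t)}\,dt$, and define the grid by
\[
F(s_k/\sigma)=(1-k/N)\,F(T/\sigma).
\]
By the mean value theorem, $Nh_k/\sigma=F(T/\sigma)/\sqrt{f(\tau_k)}$ for some $\tau_k\in(s_{k+1}/\sigma,s_k/\sigma)$. Hence
\[
\frac{Nh_k}\sigma\le c\Big(1+\frac{s_k}\sigma\Big)^{\frac{r+1}2},\qquad
\frac{h_k}{s_k+\sigma}\le\frac cN\Big(1+\frac T\sigma\Big)^{\frac{r-1}2}\le\frac c{\sqrt N}.
\]
So the sequence is admissible and $\max_k\theta_k\to0$. Moreover, $Nh(\tau)/\sigma$ converges to $(\Lambda_*/f(\tau))^{1/2}$ and is bounded by $c(1+\tau)^{(r+1)/2}$.

Let $\kappa=\beta\sigma^{r+1}$. By \eqref{eq:S}, $S=\gamma\int_0^\infty(Nh(\tau)/\sigma)\,q(\tau)\,d\tau$. By Lemma \ref{lem:q} (ii), the integrand is at most $c_\beta(1+\tau)^{-(r+1)/2}$, which is integrable. Thus the functions \eqref{eq:phi} converge to
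\[
\phi(\beta)=\gamma\sqrt{\Lambda_*}\int_0^\infty\frac{\beta f_\beta(\tau)}{\sqrt{f(\tau)}}\,d\tau-\mu\beta.
\]
By \eqref{eq:f}, $\phi$ is strictly concave. It may be differentiated under the integral sign, since $0\le\partial_\beta(\beta f_\beta)\le f_\beta$. Using \eqref{eq:fscale} and integrating by parts,
\[
\phi'(1)=-\frac{\gamma\sqrt{\Lambda_*}}{r+1}\int_0^\infty\frac{\tau f'(\tau)}{\sqrt{f(\tau)}}\,d\tau-\mu=\frac{2\gamma\Lambda_*}{r+1}-\mu=0.
\]
Lemma \ref{lem:concave} gives $\eps^2/\sigma^{r+1}\to\phi(1)=(r-1)\mu/2$.
\end{proof}

For $r=1$, bounded energy no longer forces the relative steps $\theta_k$ to be small. The lower bound rests on the fact that only boundedly many of them can be large.

\begin{theorem}\label{thm:r1}
Let $r=1$. Every admissible sequence of grids satisfies
\[
\limsup_{N\to\infty}\frac1{\sqrt N}\log\frac1{\eps(\cT_N)}\le\sqrt{\frac{\mu}{\tr(HK)}}.
\]
For some admissible sequence, the limit exists and equality holds.
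\end{theorem}

\begin{proof}
Put $\Lambda_1=\tr(HK)>0$. Fix $a>0$, and let $\sigma=e^{-a\sqrt N}$ and $\kappa=\sigma^2$. The intervals
\[
I_k=[\log(s_{k+1}+\sigma),\ \log(s_k+\sigma)]
\]
have lengths $\ell_k=\log(1+\theta_k)\le\theta_k$. They tile $[\log\sigma,\log(T+\sigma)]$, which has length $a\sqrt N+O(1)$. Also
\[
S=\sum_k\theta_k^2\,(s_{k+1}+\sigma)^2q_k.
\]
Fix $\eta\in(0,\Lambda_1)$. By Lemmas \ref{lem:res} (i) and \ref{lem:gram} (iv), there is $\rho\in(0,1)$ such that $|(s_{k+1}+\sigma)^2q_k-\Lambda_1|\le\eta$ whenever
\begin{equation}\label{eq:good}
s_{k+1}\ge\sigma/\rho,\qquad s_k\le\rho,\qquad h_i\le2\rho s_{k+1}\ \text{ for all }i>k.
\end{equation}
Call such an index $k$ {\it good}.

{\it Lower bound.} We claim that $\liminf S\ge a^2\Lambda_1$. Passing to a subsequence, assume that $S$ is bounded. Lemma \ref{lem:q} (i) gives $\sum_{s_k\le s_*}\theta_k^2\le c$, and the remaining $\theta_k$ tend to zero uniformly. Hence all $\theta_k$ are bounded, and the set $\mathcal B=\{i:\theta_i>\rho\}$ has boundedly many elements.

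If $k$ violates one of the first two conditions in \eqref{eq:good}, then $I_k$ lies within a bounded distance of an endpoint of the tiled interval. Suppose instead that $k$ satisfies the first condition and that some $i>k$ violates the third. Then
\[
s_{i+1}+\sigma\le s_{k+1}+\sigma<h_i/\rho\le(c/\rho)(s_{i+1}+\sigma).
\]
So $i\in\mathcal B$, and $I_k$ lies within a bounded distance of $I_i$. The lengths $\ell_k$ are bounded and the intervals do not overlap. Therefore the intervals with $k$ not good have total length $O(1)$. By the Cauchy--Schwarz inequality,
\[
S\ge(\Lambda_1-\eta)\sum_{k\text{ good}}\ell_k^2\ge(\Lambda_1-\eta)\,\frac{(a\sqrt N-O(1))^2}N.
\]
As $\eta$ is arbitrary, the claim follows. If $a^2\Lambda_1>\mu$, then \eqref{eq:dual} and Lemma \ref{lem:res} (ii) give $\eps^2\ge c^{-1}\sigma^2$ for large $N$. This proves the inequality.

{\it Attainment.} Choose the grid for which all $\ell_k$ are equal. Then $\theta_k=(a+o(1))/\sqrt N$, so the sequence is admissible. All but $O(\sqrt N)$ indices are good, and $(s_{k+1}+\sigma)^2q_k$ is bounded by Lemma \ref{lem:q} (ii). Hence $S\to a^2\Lambda_1$. If $a^2\Lambda_1<\mu$, then \eqref{eq:easy} gives $\eps\le\sqrt M\,e^{-a\sqrt N}$ for large $N$. A diagonal argument with $a\uparrow(\mu/\Lambda_1)^{1/2}$ completes the proof.
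\end{proof}

\begin{theorem}\label{thm:r0}
Let $r=0$ and $a_N>0$. There is an admissible sequence of grids with $\eps(\cT_N)\le e^{-a_N}$ for all large $N$ if and only if $a_N=o(2^N)$.
\end{theorem}

\begin{proof}
{\it Necessity.} Take $\kappa=\eps(\cT_N)^2\le1$. It is positive for large $N$, by \eqref{eq:dual} and Lemma \ref{lem:res} (i). Formula \eqref{eq:dual} also gives $S\le J(\kappa)\le M+1$.

Put $b_k=s_k+\kappa\le T+1$. By Lemma \ref{lem:q} (i), $h_k^2\le cb_{k+1}$ whenever $s_k\le s_*$. For these $k$, there is a constant $c_1>T+1$ such that $b_k^2\le c_1b_{k+1}$, that is,
\[
b_{k+1}/c_1\ge(b_k/c_1)^2.
\]
Let $p$ be the first index with $s_p\le s_*$. As the mesh tends to zero, $p\to\infty$ and eventually $s_p\ge s_*/2$. Therefore
\[
\eps^2=b_N\ge c_1\big(s_*/(2c_1)\big)^{2^{N-p}},
\]
and $a_N\le c\,2^{N-p}=o(2^N)$.

{\it Sufficiency.} Choose integers $p=p_N\to\infty$ with $p<N$ and $2^{N-p-2}\ge a_N$ for large $N$. Put $d_i=p^{-1}2^{1-i-2^i}$. Then
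\[
d_0=1/p,\qquad d_i^2/d_{i+1}=2^{2-i}/p.
\]
Divide $[0,T-1/p]$ into $p$ equal steps, and set $s_{p+i}=d_i$ for $0\le i<N-p$ and $s_N=0$. This sequence of grids is admissible.

Take $\kappa=d_{N-p}$. By Lemma \ref{lem:gram} (ii) and (iii), $q_k\le c/(s_{k+1}+\kappa)$. The first $p$ steps contribute $O(p^{-1}\log p)$ to $S$. The others contribute at most $c\sum_id_i^2/d_{i+1}=O(1/p)$. Thus $J(\kappa)\to M_*<M$. For large $N$, \eqref{eq:easy} gives
\[
\eps^2\le M\kappa\le2^{-2^{N-p}}\le e^{-2a_N}.\qedhere
\]
\end{proof}

\begin{example}\label{ex}
Let $n=2$, $B=(1,0)^\top$, $e=(0,1)^\top$ and $\xi=W_T^2e$, so that $H=2ee^\top$. Let $M>M_*$ in each of the following cases.
\begin{enumerate}[(i)]
\item If $A=0$ and $C=eB^\top$, then $r=1$, $G(s)=\operatorname{diag}(s,s^2/2)$ and $K=2ee^\top$. The error has order $N^{-1}$ on uniform grids, and equals $\exp(-(\frac12+o(1))\sqrt{\mu N})$ on the best grids.
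\item If $A=eB^\top$ and $C=0$, then $r=2$ and $K=12ee^\top$. The error has order $N^{-3/4}$ on uniform grids and $N^{-3/2}$ on the best grids.
\end{enumerate}
For the Euler scheme, the subspaces of \citet{zuo} satisfy $\dim V_0=1$ and $\dim V_1=2$ in both cases. The two systems thus become exactly null controllable after the same number of steps, although their rates are of different types.
\end{example}

\section{Conclusion}\label{sec:con}

We have measured the gap between continuous-time and discrete-time exact controllability of backward-structured systems. The Hautus criterion decides whether the rate $N^{-1/2}$ can be beaten for all smooth targets. When it holds and the energy budget exceeds $M_*$, the weighted index determines the optimal rate for nondegenerate smooth targets, both on uniform grids and on the best deterministic grids with vanishing mesh. We have not treated the critical budget $M=M_*$, exact rates for degenerate or nonsmooth targets, random sampling times, or several Brownian motions.

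\end{document}
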